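# Infinite-horizon sampled-data optimal control of linear fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Caputo linear systems of order $\alpha\in(0,1]$, driven through a zero-order hold, whose state and input must satisfy constraints at every $t\ge0$. The constraint sets are compact and convex with the origin in their interiors, and the running cost is a positive definite quadratic form. We first give a necessary and sufficient test for stabilizability at a given sampling period. For every system that passes it, the $N$-step feasible sets converge exponentially to the infinite-horizon feasible set $\mathcal F_\infty$, despite the power-law memory. For initial states in $(1-\epsilon)\mathcal F_\infty$, one convex problem with horizon $O(\log(1/\epsilon))$ and a suitable quadratic cost gives exactly the limit of the finite-horizon optimal controls. This limit has finite cost for $\alpha>1/2$ and is overtaking optimal for $\alpha\ge1/4$. The second threshold is sharp. For $\alpha<1/4$ and a nonzero input matrix, no overtaking optimal control exists from interior points of $\mathcal F_\infty$ outside a proper subspace. A logarithmic horizon also suffices for recursive feasibility of a tightened predictive controller without terminal constraints.

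**Keywords:** Sampled-data optimal control, Fractional-order systems, Constrained linear-quadratic regulation, Overtaking optimality

## 1 Introduction

### 1.1 Motivation & background

A digital controller for a fractional-order plant has to respect constraints between the sampling instants, and it has to do so indefinitely. Sopasakis [1] addressed the first requirement. He showed how to enforce continuous-time state constraints over a given finite horizon by Bernstein enclosures, and named predictive control as a direction for future work. The second requirement raises further questions. Which sampling periods allow stabilization? How far ahead must one look to know that the constraints can be met forever? Can the infinite-horizon problem be solved by a finite one?

For integer-order systems the answers are classical. Pathological sampling periods were identified by Kalman, Ho and Narendra [2]. The constrained infinite-horizon linear-quadratic problem reduces exactly to a finite-horizon problem [3–5]. A priori bounds on the number of steps needed to approximate maximal contractive sets are given in [6], and predictive control with continuous-time constraints is treated in [7]. These results use a finite-dimensional state and exponentially stable closed loops.

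For fractional-order systems, predictive and finite-dimensional controllers have been designed for discrete-time models by truncating the memory [8, 9], and finite-horizon safety certificates appear in [10]. In continuous time there are results on unconstrained finite-horizon linear-quadratic control [11], discounted infinite-horizon problems [12], and sampled-data consensus of integrators [13]. We are not aware of a solution of the undiscounted constrained problem.

The obstacle is slow decay. For $\alpha<1$, no state-input trajectory with a nonzero initial state is $o(t^{-\alpha})$; compare [14]. For $\alpha\le1/2$, all such trajectories have infinite quadratic cost. Waiting for the memory to fall below $\epsilon$ takes a time of order $\epsilon^{-1/\alpha}$, which suggests that very long horizons are unavoidable.

We show that a horizon of order $\log(1/\epsilon)$ is enough. Throughout, the constraints are compact and convex with the origin in their interior, and the weights are positive definite. Theorem 1 characterizes stabilizability, which is assumed from then on. Theorem 2 gives exponential convergence of the feasible sets and recursive feasibility. It also covers bounded disturbances, under a strict feasibility assumption. For the undisturbed system, Theorem 3 gives the exact finite reduction and Theorem 4 determines the sense in which its solution is optimal. Section 5 shows that the logarithm cannot be improved in general, and that a conventional horizon-$N$ cost typically leaves an error of order $N^{-2\alpha}$.

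Our approach is to write the dynamics with an integrable kernel and lift them over the sampling intervals, as in [17]. Two noncommutative versions of Wiener's lemma [18–21] then provide a causal right inverse. The main step is to pass from a feasible trajectory to a decaying one with an exponentially growing weight. The error caused by the memory is a small fraction of the constraint margin gained in this way. Overtaking optimality is a standard notion [15], and it can already fail for integer-order problems with non-integrable forcing terms [16]. Here the failure occurs in an unforced problem and is decided by the order $\alpha$.

### 1.2 Notation and preliminaries

Let $h>0$ be the sampling period and $I_k=[kh,(k+1)h)$. We identify a signal $y$ on $[0,\infty)$ with the sequence of its restrictions $y_k$ to $I_k$. Their $L^2$ and $L^\infty$ norms are $|y_k|_2$ and $|y_k|_\infty$.

In a pair $z=(x,u)$, the component $u$ is always constant on each $I_k$. For pairs we fix $Q,R\succ0$ and use the weighted norms
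$$|z_k|_2^2=\int_{I_k}(x^\top Qx+u^\top Ru)\,dt,\qquad \|z\|_T^2=\sum_{k<T}|z_k|_2^2 .$$
Thus $\|z\|_T^2$ is the cost of the first $T$ intervals. The associated inner product is $\langle\cdot,\cdot\rangle_T$, and we omit $T$ when it is infinite. The letter $C$ denotes constants that depend only on the system, the weights, the constraints and the disturbance data.

Put $\omega_j=(1+|j|)^{-1-\alpha}$. An operator on signals with block matrix $(\mathcal T_{ki})$ is *$p$-localized* if $\|\mathcal T_{ki}\|=O(\omega_{k-i})$ with respect to $|\cdot|_p$. It is *localized* if this holds for both $p=2$ and $p=\infty$, and *causal* if $\mathcal T_{ki}=0$ for $i>k$.

Since $\omega*\omega\le C\omega$, these classes are closed under products. Localized operators are bounded on $L^2$ and on $L^\infty$. Splitting the sum at $i=k/2$ shows that they preserve the decay $O(t^{-\beta})$ for $0\le\beta\le1$, and the decay $o(t^{-\beta})$ for $0\le\beta<1$.

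We use the following theorem of Jaffard [20], in the operator-valued form due to Baskakov [21].

> If a matrix of Hilbert space operators satisfies $\|\mathcal T_{ki}\|=O((1+|k-i|)^{-s})$ for some $s>1$ and is invertible on $\ell^2$, then its inverse satisfies a bound of the same form.

In particular, the inverse of a 2-localized operator that is invertible on $L^2$ is 2-localized.

## 2 Fractional-order systems

### 2.1 A representation with integrable memory

Consider
$$\mathrm D^\alpha x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0, \tag{1}$$
where $\mathrm D^\alpha$ is the Caputo derivative, $x(t)\in\mathbb R^n$, and $u(t)=u_k\in\mathbb R^m$ on $I_k$. In terms of Mittag-Leffler functions, define
$$\mu(t)=E_\alpha(-t^\alpha),\qquad \varphi(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha).$$
We recall some standard facts [22]. We have $0\le\varphi(t)\le t^{\alpha-1}/\Gamma(\alpha)$, $\mu(t)=\int_t^\infty\varphi$ and $\mu(0)=1$. The Laplace transform of $\varphi$ is $1/(1+s^\alpha)$ on $\operatorname{Re}s\ge0$. For $\alpha<1$,
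$$\mu(t)\sim\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad \varphi(t)\sim\frac{\alpha t^{-1-\alpha}}{\Gamma(1-\alpha)}\qquad(t\to\infty). \tag{2}$$
For $\alpha=1$, both functions equal $e^{-t}$.

Let $A_1=A+I$, let $\mathcal K$ be convolution with $\varphi$, and set
$$\mathcal Cz=x-\mathcal K(A_1x+Bu).$$
Write (1) as $\mathrm D^\alpha x=-x+(A_1x+Bu)$. By variation of constants, $z=(x,u)$ is a trajectory of (1) if and only if
$$\mathcal Cz=\mu x_0. \tag{3}$$
By Young's inequality, $\mathcal K$ and $\mathcal C$ are causal and localized, whatever the spectrum of $A$. Their blocks depend only on $k-i$, so we write $\mathcal C_{k-i}$.

We will pass from $L^2$ bounds to pointwise bounds as follows. Fix an integer $r\ge1/\alpha$. The kernel of $\mathcal K^r$ is at most $t^{r\alpha-1}/\Gamma(r\alpha)$, and also at most $r\sup_{s\ge t/r}\varphi(s)$. Hence it is $O((1+t)^{-1-\alpha})$. If $\mathcal Cz=f$, then
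$$x=\sum_{j<r}(\mathcal KA_1)^j(f+\mathcal KBu)+(\mathcal KA_1)^rx,$$
and therefore
$$|z_k|_\infty\le C\sum_{i\le k}\omega_{k-i}\bigl(|z_i|_2+|f_i|_\infty\bigr). \tag{4}$$
In particular, every 2-localized right inverse of $\mathcal C$ is localized.

### 2.2 Stabilizability under sampling

We call (1) *stabilizable* if for every $x_0$ there is an input sequence with $u_k\to0$ and $x(t)\to0$. Using the principal power, define the finite set
$$\Lambda=\{s\in\mathbb C:\operatorname{Re}s\ge0,\ s^\alpha\text{ is an eigenvalue of }A\},$$
and put $V_s=\{v\in\mathbb C^n:v^\top A=s^\alpha v^\top\}$. Distinct points of $\Lambda$ give distinct eigenvalues. An *alias class* is an equivalence class of $\Lambda$ modulo $2\pi\mathrm i/h$.

**Theorem 1** (Stabilizability). *The following are equivalent.*

*(a) System (1) is stabilizable.*

*(b) The set $\Lambda$ contains no nonzero integer multiple of $2\pi\mathrm i/h$, and for every alias class $\Lambda'$ the map $v\mapsto v^\top B$ is injective on $\bigoplus_{s\in\Lambda'}V_s$.*

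*(c) The operator $\mathcal C$ has a causal localized right inverse $\mathcal R$.*

*Proof.* Put $H(s)=\int_0^he^{-s\tau}d\tau$. This function vanishes exactly at the nonzero multiples of $2\pi\mathrm i/h$.

(a)⇒(b). Take a trajectory that tends to zero. Let $X$ be the Laplace transform of $x$, and put $U(s)=\sum_ku_ke^{-skh}$. Then
$$(s^\alpha I-A)X(s)=s^{\alpha-1}x_0+H(s)BU(s),\qquad\operatorname{Re}s>0.$$
For $s\in\Lambda\setminus\{0\}$, both $X(s+\rho)$ and $U(s+\rho)$ are $o(1/\rho)$ as $\rho\downarrow0$, while $(s+\rho)^\alpha-s^\alpha=O(\rho)$. Thus, for $v\in V_s$,
$$H(s+\rho)\,v^\top BU(s+\rho)\longrightarrow-s^{\alpha-1}v^\top x_0. \tag{5}$$
If $H(s)=0$, the left side tends to zero. Since $x_0$ is arbitrary, this gives $V_s=\{0\}$, a contradiction. The first condition in (b) follows.

Now let $\Lambda'\ne\{0\}$ be an alias class, and suppose $\sum_{s\in\Lambda'}v_s^\top B=0$ with $v_s\in V_s$. The vector $U(s+\rho)$ is the same for all $s\in\Lambda'$. Divide (5) by $H(s+\rho)$ and sum over $\Lambda'$. As $x_0$ is arbitrary, we obtain $\sum_ss^{\alpha-1}v_s/H(s)=0$, so every $v_s$ vanishes. Finally, if $v\in V_0$ and $v^\top B=0$, then $v^\top x$ is constant along every trajectory, so $v=0$.

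(b)⇒(c). We first show that
$$\mathcal C(\zeta)=\sum_{j\ge0}\mathcal C_j\zeta^j:\ L^2(0,h;\mathbb C^n)\times\mathbb C^m\to L^2(0,h;\mathbb C^n)$$
is onto for $|\zeta|\le1$. At $\zeta=0$, its state part is the identity minus a Volterra convolution operator, and is invertible.

Otherwise write $\zeta=e^{-sh}$ and $s_j=s+2\pi\mathrm ij/h$ for $j\in\mathbb Z$. The functions $e^{-s_j\tau}$ form a Riesz basis of $L^2(0,h)$. Taking Laplace transforms gives
$$\int_0^he^{-s_j\tau}\,\mathcal C(\zeta)(x,u)\,d\tau=\frac{(s_j^\alpha I-A)\int_0^he^{-s_j\tau}x\,d\tau-H(s_j)Bu}{1+s_j^\alpha}. \tag{6}$$
Since $1/(1+s_j^\alpha)\to0$, the state part is a compact perturbation of the identity. Hence the range of $\mathcal C(\zeta)$ is closed.

Suppose that integration against $\sum_je^{-s_j\tau}v_j^\top$ annihilates this range. By (6), $v_j\in V_{s_j}$ for every $j$, and
$$\sum_j\frac{H(s_j)}{1+s_j^\alpha}\,v_j^\top B=0.$$
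Condition (b) forces all $v_j$ to vanish. Thus $\mathcal C(\zeta)$ is onto and has a bounded right inverse.

Next we use the argument of Bochner–Phillips and Allan [18, 19]. Identify the domain and target Hilbert spaces by an isomorphism. Let $\mathfrak A$ be the Banach algebra of operator power series with summable coefficient norms. If $\mathcal C$ had no right inverse in $\mathfrak A$, it would lie in a maximal right ideal $\mathfrak m$.

By Schur's lemma, the central element $\zeta$ acts on $\mathfrak A/\mathfrak m$ as a scalar $\zeta_0$, with $|\zeta_0|\le1$. Every series therefore acts as its value at $\zeta_0$. It follows that $[I]\,\mathcal C(\zeta_0)=[\mathcal C]=0$. Multiplying by a right inverse of $\mathcal C(\zeta_0)$ gives $[I]=0$, a contradiction.

So a right inverse with summable coefficients exists, and we may take its real part. Truncate it to a polynomial $\mathcal R_0$ with $\|I-\mathcal C\mathcal R_0\|_{\mathfrak A}<1$. The inverse of $\mathcal C\mathcal R_0$ is causal by its Neumann series and 2-localized by the Jaffard–Baskakov theorem. By (4), $\mathcal R=\mathcal R_0(\mathcal C\mathcal R_0)^{-1}$ has the required properties.

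(c)⇒(a). The trajectory $\mathcal R(\mu x_0)$ is $O(t^{-\alpha})$. ∎

**From now on, (1) is assumed to be stabilizable.** We put $\mathcal P=I-\mathcal R\mathcal C$. This operator is causal and localized, and $\mathcal C\mathcal P=0$. If $\mathcal Cg=0$ on the first $T$ intervals, then $\mathcal Pg=g$ on those intervals.

### 2.3 The unconstrained trajectory

The adjoint of $\mathcal C$ is
$$\mathcal C^*\lambda=\bigl(Q^{-1}(\lambda-A_1^\top\mathcal K^*\lambda),\ -R^{-1}B^\top\overline{\mathcal K^*\lambda}\bigr), \tag{7}$$
where $(\mathcal K^*\lambda)(t)=\int_0^\infty\varphi(s)\lambda(t+s)\,ds$ and the bar denotes the mean over each $I_k$. Since $\mathcal C$ maps onto $L^2$, the operator $\mathcal C\mathcal C^*$ is invertible. Define
$$\mathcal C^\dagger=\mathcal C^*(\mathcal C\mathcal C^*)^{-1},\qquad\Pi=I-\mathcal C^\dagger\mathcal C.$$
On $L^2$, the signal $\mathcal C^\dagger f$ is the least-norm solution of $\mathcal Cz=f$, and $\Pi$ is the orthogonal projector onto $\ker\mathcal C$.

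By the Jaffard–Baskakov theorem and (4), $\mathcal C^\dagger$ and $\Pi$ are localized. So is $(\mathcal C\mathcal C^*)^{-1}$. Indeed, $\lambda=(\mathcal C\mathcal C^*)^{-1}f$ satisfies $\lambda=Qx+A_1^\top\mathcal K^*\lambda$ with $(x,u)=\mathcal C^\dagger f$, and this identity can be iterated $r$ times as in the proof of (4).

These operators therefore act on bounded signals, and for every $\alpha$ we may define
$$\lambda=(\mathcal C\mathcal C^*)^{-1}(\mu x_0),\qquad\hat z=(\hat x,\hat u)=\mathcal C^*\lambda .$$
Then $\hat z$ is a trajectory from $x_0$, and
$$|\lambda_k|_\infty+|\hat z_k|_\infty\le C(1+k)^{-\alpha}\|x_0\|. \tag{8}$$

Theorem 1(b) implies $\operatorname{rank}[A\ \ B]=n$. Hence
$$M=AQ^{-1}A^\top+BR^{-1}B^\top$$
is invertible. For a fixed $\beta\in[0,1)$, we say that a bounded signal $y$ has *tail* $y_\infty$ if $t^\beta y(t)\to y_\infty$.

**Lemma 1** (Tails). *The operators $\mathcal C$, $\mathcal C^*$ and $(\mathcal C\mathcal C^*)^{-1}$ act on tails by*
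$$(x,u)\mapsto-(Ax+Bu),\qquad p\mapsto-(Q^{-1}A^\top p,R^{-1}B^\top p),\qquad f\mapsto M^{-1}f,$$
*respectively. In particular, $\lambda(t)/\mu(t)\to\lambda_\infty:=M^{-1}x_0$ when $\alpha<1$.*

*Proof.* Interval means preserve tails. So does $\mathcal K^*$, by dominated convergence and $\int\varphi=1$. In $\int_0^t\varphi(s)y(t-s)\,ds$, dominated convergence applies to $s\le t/2$, and the rest is $O(t^{-\alpha-\beta})$. Thus $\mathcal K$ preserves tails as well. This proves the first two formulas.

If $f$ has tail $f_\infty$, it follows that $f-\mathcal C\mathcal C^*\bigl((1+t)^{-\beta}M^{-1}f_\infty\bigr)=o(t^{-\beta})$. The localized operator $(\mathcal C\mathcal C^*)^{-1}$ preserves this decay, which gives the third formula. ∎

## 3 Constraint handling

### 3.1 Extension of feasible trajectories

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be compact convex sets with the origin in their interiors. Define
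$$\gamma(z_k)=\inf\{c>0:z(t)\in c(\mathcal X\times\mathcal U)\text{ for almost all }t\in I_k\}.$$
This function is sublinear and comparable to $|z_k|_\infty$. States are continuous, so for a trajectory the inequality $\gamma(z_k)\le1$ means that the constraints hold throughout $I_k$.

In this section we allow a measurable disturbance with values in a nonempty compact set $\mathcal W$:
$$\mathrm D^\alpha x=Ax+Bu+w,\qquad\text{equivalently}\qquad\mathcal Cz=\mu x_0+\mathcal Kw.$$
A *policy* chooses $u_k$ as a function of $w$ on $[0,kh)$. This information can be recovered from the past continuous-time state and input. For $\mathcal W=\{0\}$, a policy is just an input sequence.

For $1\le N\le\infty$, let $\mathcal F_N$ be the set of $x_0$ from which some policy guarantees $\gamma(z_k)\le1$ for all $k<N$ and all disturbances.

**Assumption 1.** For some $\sigma\in(0,1]$, there is a policy from $x_0=0$ whose trajectories $z^\sigma$ satisfy $\gamma(z^\sigma_k)\le1-\sigma$ for all $k$ and all disturbances.

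For $\mathcal W=\{0\}$ this is automatic, and we take $\sigma=1$ and $z^\sigma=0$. The next lemma turns a finite plan into an infinite one with an exponentially small loss of margin.

**Lemma 2** (Extension). *Under Assumption 1 there are $C_0,\delta>0$ with the following property. Suppose that $x_0\in\mathcal X$ and that the constraints have held up to time $lh$. Let $N\ge1$, let $0\le\epsilon_k\le\sigma/2$ for $k<N$, and put $\epsilon_k=\sigma/2$ for $k\ge N$. If a policy starting at $lh$ guarantees $\gamma(z_{l+k})\le1-\epsilon_k$ for $k<N$, then another one guarantees*
$$\gamma(z'_{l+k})\le1-\epsilon_k+C_0e^{-\delta N}\qquad\text{for all }k\ge0.$$
*If $\mathcal W=\{0\}$ and $l=0$, it also satisfies $\|z'-\hat z\|^2\le C_0N$.*

*Proof.* Move the time origin to $lh$. The dynamics become $\mathcal Cz=f+\mathcal Kw$, where the known signal
$$f(t)=\mu(lh+t)x_0+\int_0^{lh}\varphi(lh+t-s)(A_1x+Bu+w)(s)\,ds$$
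collects the past. That past is bounded, so $\|f(t)\|\le C\mu(t)$ uniformly in $l$.

The signal $z^\circ=z^\sigma+\mathcal C^\dagger f$ solves the shifted dynamics and is generated by a policy. It satisfies $\gamma(z^\circ_k)\le1-\sigma+C(1+k)^{-\alpha}$. Fix $k_1$ such that this bound is at most $1-3\sigma/4$ for $k\ge k_1$.

Put $g=z-z^\circ$ on the first $N$ intervals and $g=0$ afterwards. Then $|g_k|_\infty\le C$, and $\mathcal Cg=0$ on the first $N$ intervals. Define
$$\theta_k=\min\{1,e^{\delta(k-N)}\},\qquad c=\mathcal C((1-\theta)g).$$
For every $k$,
$$c_k=\sum_{i<k}(\theta_k-\theta_i)\,\mathcal C_{k-i}g_i. \tag{9}$$
For $k<N$ this follows by subtracting $(1-\theta_k)(\mathcal Cg)_k=0$. For $k\ge N$ it follows from $\theta_k=1$.

For $i\le k$ we have $0\le\theta_k-\theta_i\le\theta_k(1-e^{-\delta(k-i)})$. As $\mathcal R$ is causal and $\theta$ is nondecreasing, (9) gives
$$\gamma\bigl(-(\mathcal Rc)_k\bigr)\le C\theta_k\sum_{j\ge1}\omega_j(1-e^{-\delta j}).$$
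The sum tends to zero with $\delta$. Fix $\delta$ so that the right side is at most $\sigma\theta_k/4$, and set
$$z'=z^\circ+\mathcal P((1-\theta)g)=(1-\theta)z+\theta z^\circ-\mathcal Rc.$$
Since $\mathcal C\mathcal P=0$, this is a trajectory. By (9), $(\mathcal Rc)_k$ depends only on disturbances before $kh$, so $z'$ is generated by a policy. Finally,
$$\gamma(z'_k)\le(1-\theta_k)(1-\epsilon_k)+\theta_k\Bigl(1-\frac\sigma2\Bigr)+C\theta_{k_1}\le1-\epsilon_k+Ce^{\delta k_1}e^{-\delta N},$$
where the term $C\theta_{k_1}$ accounts for the indices $k<k_1$.

If $\mathcal W=\{0\}$ and $l=0$, then $z^\circ=\hat z$, and $\|z'-\hat z\|^2\le C\|g\|^2\le CN$. ∎

### 3.2 Feasible sets and recursive feasibility

Consider a predictive controller whose constraints tighten along the horizon, a device familiar from [23]. Given $\vartheta>0$, at time $lh$ it selects *any* policy that guarantees
$$\gamma(z_{l+k})\le1-2k\vartheta,\qquad k=0,\dots,N-1, \tag{10}$$
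and applies its first input. There is no terminal constraint, and the cost is arbitrary.

**Theorem 2** (Logarithmic horizons). *Suppose that (1) is stabilizable and Assumption 1 holds. There are $C_1,\delta>0$ such that:*

*(a) For every $N\ge1$,*
$$\max\{0,1-C_1e^{-\delta N}\}\,\mathcal F_N\subseteq\mathcal F_\infty\subseteq\mathcal F_N.$$

*(b) Let $\epsilon\in(0,1)$, $N\ge C_1\ln(2/\epsilon)$ and $\vartheta=\epsilon\sigma/(4N)$. From every $x_0\in(1-\epsilon)\mathcal F_\infty$, problem (10) is feasible at every sampling instant, even with its right sides reduced by $\vartheta$. The closed loop satisfies the constraints for all $t\ge0$.*

*Proof.* Let $\bar x\in\mathcal F_N$ and $\epsilon\in(0,1]$. Combine a feasible policy from $\bar x$ with the policy of Assumption 1, using the weights $1-\epsilon$ and $\epsilon$. This gives a policy from $(1-\epsilon)\bar x$ with
$$\gamma(z_k)\le1-\epsilon\sigma,\qquad k<N. \tag{11}$$
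Apply Lemma 2 with $\epsilon_k=\epsilon\sigma/2$ for $k<N$. It shows that $(1-\epsilon)\bar x\in\mathcal F_\infty$ whenever $C_0e^{-\delta N}\le\epsilon\sigma/2$. Since also $0\in\mathcal F_\infty$, this proves (a).

For (b), enlarge $C_1$ so that $N\ge2$ and $C_0e^{-\delta(N-1)}\le\vartheta$. Feasibility at $l=0$, with the extra margin, follows from (11).

After one step, the rest of the selected policy has margins $\epsilon_k=2(k+1)\vartheta\le\sigma/2$ for $k<N-1$. Apply Lemma 2 with horizon $N-1$. The new margins are at least $(2k+1)\vartheta$ for $k<N-1$, and at least $\sigma/2-\vartheta\ge(2N-1)\vartheta$ for $k=N-1$. This proves the induction step. The case $k=0$ of (10) gives constraint satisfaction. ∎

**Remark 1** (Bernstein enclosures). Suppose that $\mathcal W=\{0\}$ and that $\mathcal X$ is a polytope with right-hand sides $b_i>0$. Then (10) has the form treated in [1]. The spare margin allows us to replace it by the Bernstein constraints of that paper, provided that their gap in row $i$ is at most $\vartheta b_i$ at each step.

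## 4 Infinite-horizon optimal control

From now on $\mathcal W=\{0\}$. A trajectory is *admissible* if it satisfies the constraints for all $t\ge0$. The set $\mathcal F_\infty$ is convex, and by (8) it contains a neighbourhood of the origin. Its interior is therefore the union of the sets $(1-\epsilon)\mathcal F_\infty$, $0<\epsilon<1$.

### 4.1 Exact reduction to a finite horizon

The cost $\|z\|^2$ may be infinite, so we first minimize the distance $\|z-\hat z\|^2$ to the unconstrained trajectory. Section 4.2 relates the two objectives. For $\alpha>1/2$ they differ only by the constant $\|\hat z\|^2$.

Let $E_Nz=(u_0,\dots,u_{N-1})$. This operator maps $L^2\cap\ker\mathcal C$ onto $\mathbb R^{mN}$. To see this, take the trajectory from zero with prescribed inputs, cut it off at $Nh$, and apply $\mathcal P$. Define matrices $K_N$ and $S_N\succ0$ by
$$K_Nx_0=E_N\hat z,\qquad S_N=E_N\Pi E_N^*.$$
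Among all trajectories from $x_0$ whose first $N$ inputs are $\mathbf u$, the closest to $\hat z$ is
$$z[\mathbf u]=\hat z+\Pi E_N^*S_N^{-1}(\mathbf u-K_Nx_0). \tag{12}$$
Its squared distance from $\hat z$ is the objective of the following problem:
$$\begin{aligned}\operatorname*{Minimize}_{\mathbf u\in\mathcal U^N}\quad&(\mathbf u-K_Nx_0)^\top S_N^{-1}(\mathbf u-K_Nx_0)\\ \text{subject to}\quad&\text{(1) and }x(t)\in\mathcal X\text{ for }t\in[0,Nh].\end{aligned} \tag{13}$$
For polyhedral $\mathcal X$, this is the problem of [1] with a particular quadratic cost.

**Theorem 3** (Exact reduction). *Suppose that (1) is stabilizable. There is $C_2$ such that the following holds for all $\epsilon\in(0,1)$, $x_0\in(1-\epsilon)\mathcal F_\infty$ and $N\ge C_2\ln(2/\epsilon)$. Problem (13) has a unique solution $\mathbf u$. The trajectory $z^\star=z[\mathbf u]$ is admissible and satisfies $\gamma(z^\star_k)\le1/2$ for $k\ge N$. It is the unique admissible trajectory closest to $\hat z$, and so does not depend on $N$. If $\alpha<1$, then*
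$$\Gamma(1-\alpha)\,t^\alpha z^\star(t)\longrightarrow-\bigl(Q^{-1}A^\top M^{-1}x_0,\ R^{-1}B^\top M^{-1}x_0\bigr). \tag{14}$$

*Proof.* There is a trajectory from $x_0$ with margin $\epsilon$. Apply Lemma 2 with margins $\epsilon/2$ and the least horizon $N_0\ge1$ for which $C_0e^{-\delta N_0}\le\epsilon/4$. We obtain a trajectory $z^{\rm s}$ with
$$\gamma(z^{\rm s}_k)\le1-\epsilon/4\quad(k\ge0),\qquad\|z^{\rm s}-\hat z\|^2\le C\ln(2/\epsilon). \tag{15}$$
Thus (13) is feasible, and its solution is unique by strict convexity.

Put $g=z[\mathbf u]-\hat z$. It is the unique least-norm element of $L^2\cap\ker\mathcal C$ for which $\hat z+g$ satisfies the constraints on the first $N$ intervals. In particular, $\|g\|^2\le C\ln(2/\epsilon)$.

We look for an early instant at which the memory of $g$ is small. Set
$$q_l=\sum_{i<l}\omega_{l-i}|g_i|_\infty.$$
By (4) and Young's inequality,
$$\sum_lq_l^2\le C\|g\|^2\le C\ln(2/\epsilon). \tag{16}$$
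A signal $g'$, started at time $lh$, continues $g_0,\dots,g_{l-1}$ within $\ker\mathcal C$ exactly when
$$\mathcal Cg'=\psi^l,\qquad\psi^l_j=-\sum_{i<l}\mathcal C_{l+j-i}g_i. \tag{17}$$
The least-norm continuation is $\mathcal C^\dagger\psi^l$. Since $\omega_{l+j-i}\le\omega_{l-i}$, it satisfies $\gamma((\mathcal C^\dagger\psi^l)_j)\le Cq_l$ for all $j$.

By (8), there is $k_2$, independent of $x_0\in\mathcal X$, with $\gamma(\hat z_k)\le1/4$ for $k\ge k_2$. By (16), only $O(\ln(2/\epsilon))$ indices have $Cq_l>1/4$. If $C_2$ is large enough, some $l\in[k_2,N]$ therefore has $Cq_l\le1/4$.

Replace $g$ from time $lh$ onwards by $\mathcal C^\dagger\psi^l$. The resulting trajectory has $\gamma\le1/2$ on every interval from $I_l$ on, so it is admissible. Its distance from $\hat z$ has not increased. By uniqueness, it equals $z[\mathbf u]$. Hence $z[\mathbf u]$ is admissible. As it is the unique minimizer over a larger set, it is also the unique closest admissible trajectory.

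Finally, $\Pi$ is localized, so (12) gives $z^\star-\hat z=O(t^{-1-\alpha})$. Lemma 1 and (2) now give (14). ∎

The receding-horizon version is exact too. If the first $l$ inputs of $z^\star$ are held fixed, minimizing (13) with horizon $l+N$ over the next $N$ inputs returns $z^\star$ again.

**Remark 2** (Computing the cost). The entries of $K_N$ and $S_N$ can be obtained to accuracy $O(\eta)$, uniformly in $N$, from an ordinary sampled-data linear-quadratic problem with $O(n\log^2(1/\eta))$ states. For $\alpha<1$ we have [22]
$$\varphi(t)=\frac{\sin\alpha\pi}{\pi}\int_0^\infty\frac{\rho^\alpha e^{-\rho t}\,d\rho}{\rho^{2\alpha}+2\rho^\alpha\cos\alpha\pi+1}.$$
After the substitution $\rho=e^v$, the integrand is holomorphic in a strip as an $L^1(0,\infty)$-valued function, with norm $O(e^{-\alpha|\operatorname{Re}v|})$. The trapezoidal rule [24] then gives a sum $\sum_jc_je^{-\rho_jt}$ with $O(\log^2(1/\eta))$ terms and $L^1$ error $\eta$.

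With this kernel, (3) becomes
$$\dot\xi_j=-\rho_j\xi_j+A_1x+Bu,\qquad\xi_j(0)=x_0/\rho_j,\qquad x=\sum_jc_j\xi_j.$$
In the norm $\sup_k|\cdot|_2$, the signal $\mu$ and the operators $\mathcal C$ and $\mathcal C^*$ change by $O(\eta)$. By a Neumann series, so do $\mathcal C^\dagger$ and $\Pi$.

### 4.2 Optimality and the threshold $\alpha=1/4$

We say that $z'$ *overtakes* $z$ if
$$\limsup_{T\to\infty}\bigl(\|z'\|_T^2-\|z\|_T^2\bigr)<0.$$
An *equilibrium* is a pair $(x_e,u_e)$ with $Ax_e+Bu_e=0$. Define the subspace
$$\mathcal N=\{x_0:x_e^\top M^{-1}x_0=0\text{ for every equilibrium }(x_e,u_e)\}.$$
The equilibria form a space of dimension $m$. If $B\ne0$, one of them has $x_e\ne0$, so $\mathcal N$ is a proper subspace.

**Theorem 4** (Infinite-horizon optimality). *Suppose that (1) is stabilizable and $x_0\in\operatorname{int}\mathcal F_\infty$. Let $z^\star$ be the trajectory of Theorem 3.*

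*(a) Let $V:\mathcal X\to\mathbb R$ be continuous, and let $z^T$ minimize $\|z\|_T^2+V(x(Th))$ under the constraints on $[0,Th]$. Then $u^T_k\to u^\star_k$ for every $k$ as $T\to\infty$.*

*(b) If $\alpha\ge1/4$, then $z^\star$ overtakes every other admissible trajectory from $x_0$. Its cost is finite if $\alpha>1/2$. If $\alpha\le1/2$ and $x_0\ne0$, every trajectory has infinite cost.*

*(c) If $\alpha<1/4$ and $x_0\notin\mathcal N$, then every admissible trajectory from $x_0$, including $z^\star$, is overtaken by another one.*

We first show that every trajectory other than $z^\star$ can be improved by a summable perturbation. Because of the memory, perturbations generally persist forever, so they have to create their own constraint margin.

**Lemma 3** (Summable improvement). *In the setting of Theorem 4, let $z\ne z^\star$ be admissible. There are an admissible trajectory $y$ and a summable sequence $\theta_k\in(0,1]$ such that the map $v(\tilde z)=\mathcal P(\theta(y-\tilde z))$ has the following properties.*

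*(i) If a trajectory $\tilde z$ from $x_0$ satisfies the constraints on the first $T\le\infty$ intervals, then so does $\tilde z+v(\tilde z)$, and $|v(\tilde z)_k|_\infty\le C\theta_k$ for $k<T$.*

*(ii) $\langle z,v(z)\rangle<0$.*

*Proof.* By Theorem 3, $\|z^\star-\hat z\|<\|z-\hat z\|\le\infty$. Let $y$ be a convex combination of $z^\star$ and the trajectory $z^{\rm s}$ of (15), with a small positive weight on $z^{\rm s}$. Then $\|y-\hat z\|<\|z-\hat z\|$, and $\gamma(y_k)\le1-\sigma'$ for all $k$ and some $\sigma'>0$.

Take $\theta_k=(1+k/L)^{-1-\alpha}$ with $L\ge2$. We claim that
$$\sum_{i\ge0}\omega_{k-i}|\theta_i-\theta_k|\le\eta_L\theta_k,\qquad\text{where }\eta_L\to0\text{ as }L\to\infty. \tag{18}$$
Put $D=L+k$. If $|i-k|\le D/2$, then $|\theta_i-\theta_k|\le C\theta_k|i-k|/D$. These indices contribute at most $C\theta_kD^{-\alpha}\ln D$. The other indices contribute at most
$$C\theta_kD^{-\alpha}+CD^{-1-\alpha}\sum_i\theta_i\le CL^{-\alpha}\theta_k,$$
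because $\sum_i\theta_i\le CL$. This proves (18).

Let $d=y-\tilde z$ and $v=v(\tilde z)$. On the first $T$ intervals, $\mathcal Pd=d$. Hence, for $p=2,\infty$ and $k<T$,
$$|v_k-\theta_kd_k|_p\le C\sum_{i\le k}\omega_{k-i}|\theta_i-\theta_k|\,|d_i|_p. \tag{19}$$
The constraints bound $d$. Therefore $|v_k|_\infty\le C\theta_k$ and
$$\gamma(\tilde z_k+v_k)\le1-\sigma'\theta_k+C\eta_L\theta_k.$$
This gives (i) for all large $L$.

Now take $\tilde z=z$. The signal $v$ is summable and $\mathcal Cv=0$, so $\langle\hat z,v\rangle=\langle\lambda,\mathcal Cv\rangle=0$. Write $a=z-\hat z$ and $b=y-\hat z$, so that $\langle z,v\rangle=\langle a,v\rangle$ and $d=b-a$. We have $\langle a_k,d_k\rangle\le\frac12(|b_k|_2^2-|a_k|_2^2)$.

The weights $\omega_{k-i}|\theta_i-\theta_k|$ are symmetric in $i$ and $k$. Using (18), (19) and $2|a_k|_2|d_i|_2\le|a_k|_2^2+|d_i|_2^2$, we obtain
$$\langle z,v\rangle\le\bigl(\tfrac12+C\eta_L\bigr)\|b\|^2-\bigl(\tfrac12-C\eta_L\bigr)\sum_k\theta_k|a_k|_2^2.$$
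As $L\to\infty$, the right side tends to $\frac12(\|b\|^2-\|a\|^2)\in[-\infty,0)$. This proves (ii). ∎

The threshold comes from the interaction between the two sides of the cutoff time $Th$. For $g=(x^g,u^g)$, write $y^g=A_1x^g+Bu^g$. Suppose that $\mathcal Cg=0$ on the first $T$ intervals and that $\nu$ is bounded. Applying $\mathcal C$ to the truncation of $g$ at $Th$ gives
$$\langle\mathcal C^*\nu,g\rangle_T=-\int_{Th}^\infty\!\int_0^{Th}\varphi(s-t)\,\nu(s)^\top y^g(t)\,dt\,ds. \tag{20}$$
Since $\int_{Th}^\infty\varphi(s-t)\,ds=\mu(Th-t)$, it follows that
$$|\langle\mathcal C^*\nu,g\rangle_T|\le C\sup_{k\ge T}|\nu_k|_\infty\sum_{i<T}(T-i)^{-\alpha}|g_i|_2. \tag{21}$$

*Proof of Theorem 4.* Let $z\ne z^\star$ be admissible, and take $v=v(z)$ from Lemma 3. For small $\tau>0$, the trajectory $z+\tau v$ is admissible and
$$\|z+\tau v\|_T^2-\|z\|_T^2\longrightarrow2\tau\langle z,v\rangle+\tau^2\|v\|^2<0. \tag{22}$$
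Thus, for every $\alpha$, each admissible trajectory other than $z^\star$ is overtaken.

(a) As $\mathcal U$ is compact, it suffices to identify the pointwise limit points of the input sequences $u^T$. Such a limit generates an admissible trajectory $z$. Along the corresponding subsequence, $z^T\to z$ uniformly on bounded intervals.

Suppose that $z\ne z^\star$. By Lemma 3(i), $z^T+\tau v(z^T)$ is feasible for horizon $T$. Since $\mathcal P$ is causal, $v(z^T)\to v(z)$ on each interval, with the summable bound $C\theta_k$. The change in running cost therefore tends to the negative number in (22). The terminal state changes by $O(\theta_{T-1})$, so the change in $V$ tends to zero by uniform continuity. This contradicts the optimality of $z^T$.

(b) For an admissible $z$, put $g=z-\hat z$. Then
$$\|z\|_T^2-\|\hat z\|_T^2=\|g\|_T^2+2\langle\hat z,g\rangle_T.$$
If $\alpha\ge1/4$, then (8), (21) and the Cauchy–Schwarz inequality give
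$$|\langle\hat z,g\rangle_T|\le CT^{-1/4}\sum_{i<T}(T-i)^{-1/4}|g_i|_2\le C\|g\|_T.$$
If $\|g\|<\infty$, the middle expression tends to zero. Indeed, this holds for finitely supported sequences, and the general case follows by approximation. If $\|g\|=\infty$, the term $\|g\|_T^2$ dominates. In both cases,
$$\|z\|_T^2-\|\hat z\|_T^2\longrightarrow\|z-\hat z\|^2\in[0,\infty].$$
By Theorem 3, $z^\star$ overtakes every other admissible trajectory.

For $\alpha>1/2$ its cost is finite by (8). For $\alpha\le1/2$ and $x_0\ne0$, we have $\mu x_0\notin L^2$, so (3) has no solution in $L^2$.

(c) It remains to overtake $z^\star$. Choose an equilibrium with $x_e^\top\lambda_\infty>0$. Since $\alpha<1/4$, we can also choose
$$\tfrac12<\beta<1-2\alpha.$$
With $N$ as in Theorem 3, put $d_k=0$ for $k<N$ and $d_k=(kh)^{-\beta}(x_e,u_e)$ for $k\ge N$. By Lemma 1, $\mathcal Cd=o(t^{-\beta})$. Hence $v=\mathcal Pd$ has tail $(x_e,u_e)$, and $y^v$ has tail $A_1x_e+Bu_e=x_e$.

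The signal $v$ is bounded, belongs to $L^2\cap\ker\mathcal C$, and vanishes before $Nh$. As $\gamma(z^\star_k)\le1/2$ for $k\ge N$, the trajectory $z^\star+\tau v$ is admissible for small $\tau>0$. Since $z^\star-\hat z\in L^2$,
$$\|z^\star+\tau v\|_T^2-\|z^\star\|_T^2=2\tau\langle\hat z,v\rangle_T+O(1).$$

Consider
$$G_T=\int_{Th}^\infty\!\int_0^{Th}\varphi(s-t)\mu(s)t^{-\beta}\,dt\,ds.$$
Restricting to $2Th\le s\le3Th$ and using (2) shows that $G_T\ge cT^{1-2\alpha-\beta}$ for some $c>0$ and all large $T$. Thus $G_T\to\infty$. Any fixed bounded range of $t$ contributes only $O(T^{-2\alpha})$ to $G_T$, and to (20) with $\nu=\lambda$ and $g=v$. Since $\lambda(s)/\mu(s)\to\lambda_\infty$ and $t^\beta y^v(t)\to x_e$, we conclude that
$$\langle\hat z,v\rangle_T=-\bigl(x_e^\top\lambda_\infty+o(1)\bigr)G_T\longrightarrow-\infty.$$
So $z^\star+\tau v$ overtakes $z^\star$. ∎

## 5 Tightness of the results

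### 5.1 The length of the horizon

Take $\mathrm D^\alpha x=x+u$, with $\mathcal X=[-2,2]$, $\mathcal U=[-1,1]$ and $Q=R=1$. Here $\Lambda=\{1\}$, so the system is stabilizable for every $h$. Its impulse response is positive. Every input with values in $\mathcal U$ therefore gives
$$x(t)\ge1+(x_0-1)E_\alpha(t^\alpha), \tag{23}$$
with equality for $u=-1$. For $|x_0|\le1$, the input $u=-x_0$ holds the state constant. By symmetry,
$$\mathcal F_\infty=[-1,1],\qquad\mathcal F_N=\bigl\{x_0:|x_0|\le1+1/E_\alpha((Nh)^\alpha)\bigr\}.$$
Since $E_\alpha(t^\alpha)\sim e^t/\alpha$, the convergence in Theorem 2(a) is exactly exponential in this example.

Now let $x_0=1-\epsilon$, and suppose that the solution of (13) yields an admissible trajectory $z[\mathbf u]$. After time $Nh$, its deviation from $\hat z$ is $\mathcal C^\dagger\psi^N$. The past is bounded, so (17) gives $|\psi^N_j|_\infty\le C(1+j)^{-\alpha}$. Hence $|x((N+j)h)|\le1/2$ for some $j$ independent of $N$ and $\epsilon$. By (23),
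$$N\ge h^{-1}\ln(1/\epsilon)-C.$$
The order of the horizon in Theorem 3 is therefore optimal.

### 5.2 Conventional finite-horizon costs

For integer-order systems, a suitable terminal weight makes the unconstrained finite-horizon solution exact. For $\alpha<1$, the terminal weight does not even affect the leading error.

**Proposition 1** (Algebraic error). *Suppose that (1) is stabilizable, $\alpha<1$ and $P\succeq0$. Let $z^T$ minimize $\|z\|_T^2+x(Th)^\top Px(Th)$ without constraints. Let $(\bar x,\bar u)$ be the image under $\Pi$ of the constant signal $(Q^{-1}\lambda_\infty,0)$. Then, for every fixed $j$,*
$$u^T_j-\hat u_j=\frac{\bar u_j+o(1)}{2\,\Gamma(1-\alpha)^2\,(Th)^{2\alpha}}\qquad(T\to\infty).$$
*If $x_0\notin\mathcal N$, then $\bar u_j\ne0$ for some $j$.*

*Proof.* Put $g=z^T-\hat z$ and $s_T=\sum_{k=1}^Tk^{-2\alpha}$. Then $s_T=o(T^{1-\alpha})$. Comparing the costs of $z^T$ and $\hat z$ shows that $\|g\|_T+\|Px^T(Th)\|=O(\sqrt{s_T})$.

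Fix $a\in\mathbb R^m$, and let the signal $p$ represent the functional $z\mapsto a^\top u_j$. Write
$$p=v+\mathcal C^*\nu,\qquad v=\Pi p,\qquad\nu=(\mathcal C\mathcal C^*)^{-1}\mathcal Cp.$$
Both $v$ and $\nu$ are $O(t^{-1-\alpha})$. Optimality of $z^T$ gives $\langle z^T,v\rangle_T=-x^v(Th)^\top Px^T(Th)$. Using (21), we obtain for $T>j$
$$a^\top(u^T_j-\hat u_j)=\langle v,g\rangle_T+\langle\mathcal C^*\nu,g\rangle_T=-\langle\hat z,v\rangle_T+O(T^{-1-\alpha}s_T).$$
The last term is $o(T^{-2\alpha})$.

We evaluate $\langle\hat z,v\rangle_T$ by (20). For fixed $t$, Lemma 1, (2) and $\varphi=-\mu'$ give
$$\int_{Th}^\infty\varphi(s-t)\lambda(s)\,ds=\tfrac12\mu(Th)^2\bigl(\lambda_\infty+o(1)\bigr).$$
This integral is $O(T^{-2\alpha})$ uniformly for $t\le Th/2$, and the range $t>Th/2$ contributes $O(T^{-3\alpha})$ to (20). Moreover, $x^v=\mathcal Ky^v$ implies $\int_0^\infty y^v=\int_0^\infty x^v$. By dominated convergence,
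$$-\frac{2\langle\hat z,v\rangle_T}{\mu(Th)^2}\longrightarrow\lambda_\infty^\top\int_0^\infty x^v\,dt=\bigl\langle(Q^{-1}\lambda_\infty,0),\Pi p\bigr\rangle=a^\top\bar u_j.$$
Together with (2), this proves the expansion.

By Lemma 1 with $\beta=0$, the signal $(\bar x,\bar u)$ converges to the projection of $(Q^{-1}\lambda_\infty,0)$ onto the equilibria, orthogonal for the weights $Q$ and $R$. This projection is nonzero exactly when $x_0\notin\mathcal N$. A nonzero trajectory from the origin must have a nonzero input. ∎

For example, the two-state system simulated in [1] has eigenvalues $-0.2\pm1.4\,\mathrm i$. Thus $\Lambda$ is empty, and our results apply for every $\alpha$ and $h$. At the order $\alpha=0.75$ used there, the conventional cost with horizon $N$ leaves an input error of order $N^{-3/2}$ for $x_0\notin\mathcal N$, even without constraints.

## 6 Conclusions

For stabilizable linear Caputo systems with compact convex constraints around the origin, a logarithmic horizon captures the constraints of the infinite-horizon problem. The algebraic memory affects the cost, and this effect can be included exactly in a quadratic form that does not depend on the constraints. From interior points of the feasible set, the resulting control is the limit of the finite-horizon optima for every $\alpha$. It is overtaking optimal for $\alpha\ge1/4$, and below that order an overtaking optimum generically does not exist when $B\ne0$.

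Our constants depend on the problem data and have not been made explicit. The predictions use the whole past, so the horizon bounds are not bounds on storage. The results do not cover nonlinear dynamics, equilibria on the boundary of the constraints, or optimality from boundary points of $\mathcal F_\infty$.
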